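# An Elementary Proof of the Convergence Rates in Robust Tensor Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barigozzi, He, Li and Trapani (2023) derive convergence rates for the Huber estimator of a tensor factor model by chaining, peeling and self-normalised large deviations. We give a short proof built on one deterministic inequality and three second-moment calculations. It treats light and heavy tails together. It also gives more: if the parameters are unrestricted or confined to balls, two moments suffice for the Least Squares rate, even under cross-sectional dependence. For arbitrary compact parameter sets, we recover the stated rates for every tensor order and moment exponent for which they are true, and we give a counterexample for all the others.

**Keywords:** Tensor data; Factor model; Heavy tails; Huber loss; Rates of convergence.

## 1. Introduction

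This paper concerns the accuracy of the Huber estimator in the model

$$\mathcal X_t=\mathcal F_{0t}\times_{k=1}^K A_{0k}+\mathcal E_t=\mathcal S_{0t}+\mathcal E_t,\qquad 1\le t\le T. \tag{1.1}$$

The observations $\mathcal X_t$ and errors $\mathcal E_t$ are $p_1\times\dots\times p_K$ arrays. The loadings $A_{0k}$ are $p_k\times r_k$ matrices, and the factors $\mathcal F_{0t}$ are $r_1\times\dots\times r_K$ arrays. With $p=\prod_kp_k$ and $p_{-k}=p/p_k$, set

$$L=\min\{p,Tp_{-1},\dots,Tp_{-K}\},\qquad L^{**}=\min_kp_{-k},\qquad L^*=\min\{L,(L^{**})^2\}.$$

Both $L^*$ and $L^{**}$ are at most $L$.

Estimation of (1.1) under light tails is studied by Chen et al. (2022) and Han et al. (2024), among others. For heavy tails, Barigozzi, He, Li and Trapani (2023), henceforth BHLT, apply the loss of Huber (1964) to the norm of each residual tensor. Their main result, Theorem 3.3, assumes independent errors with $2+\epsilon$ moments. It states that the mean squared errors of the loadings and factors are $O_P(1/L^*)$ if $\epsilon\ge2$, and $O_P(1/L^{**})$ if $0\le\epsilon<2$. Their Theorems 3.1 and 3.2 concern sub-Gaussian errors, and give the rates $1/L$ for Least Squares and $1/L^*$ for the Huber estimator.

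The proofs in BHLT use an empirical process scheme like that of Chen et al. (2021): nets for consistency, an entropy integral, and peeling. Heavy tails are handled with the self-normalised deviation theory of Shao (1997) and Jing et al. (2008). The closest predecessor is He et al. (2022), who use the same deviation theory for $K=2$. They state the rate $1/L$ when $T\log T=o(p)$, with a weaker measure of the factor error. Other robust methods use different estimators. These include the entrywise Huber loss (He et al., 2023), truncation (Barigozzi et al., 2026), and averaged block projections for elliptical data (Cen et al., 2026). We know of no earlier proof of BHLT's theorem that avoids empirical processes.

### 1.1. Contributions and paper organization

Our proof compares the loss at the estimator with the loss at the truth. This bounds a weighted squared error $D^2$ by a noise term, which we split in two. The first-order part involves only *fixed* low-dimensional projections of the noise, so a variance calculation bounds it by $O_P(L^{-1/2})D$. The remainder is $o_P(1)D^2$ and is absorbed on the left. No preliminary consistency result or exponential inequality is needed.

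The separate ingredients are familiar. The mean-value weight of Lemma A.1 appears in BHLT's appendix. For the quadratic loss, splitting off a remainder controlled by the spectral norm of the noise is used by Moon and Weidner (2015) for panels, and by Auddy and Yuan (2021) for heavy-tailed rank-one tensors. Our fixed subspace comes from the tangent space to the Tucker manifold (Koch and Lubich, 2010). What we add is a way to pass the Huber weights, which depend on the estimator, through this argument with only second moments.

BHLT's statement cannot be proved word for word, because it is false without three qualifications.

1. Identification up to *signs* requires distinct factor eigenvalues. Without that condition we prove the rates up to rotations.
2. It is not enough for the parameter sets to be closed. We treat bounded sets, which BHLT's proofs use, and rotation-invariant sets, which include the unrestricted problem that their algorithm addresses.
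3. For some bounded sets, the claim about the factors and common components fails when $K(2-\epsilon)>6+2\epsilon$. This requires $K\ge4$. We prove the claim for all other $(K,\epsilon)$.

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Appendix A contains three short lemmas, and Appendix B the proofs and counterexamples.

### 1.2. Notation

We write $\operatorname{ave}a_t=T^{-1}\sum_{t=1}^Ta_t$ and $r=\prod_kr_k$. The mode-$k$ product and unfolding are $\times_k$ and $\operatorname{mat}_k$, and $F_{k,t}=\operatorname{mat}_k(\mathcal F_t)$. We identify a tensor with its vectorisation when convenient. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The matrix $\operatorname{sgn}(M)$ is diagonal and holds the signs of the $M_{jj}$, with $\operatorname{sgn}0=1$.

Limits are taken as $\min\{T,p\}\to\infty$, with $K$ and the $r_k$ fixed. We write $a\lesssim b$ if $a\le cb$ for all large $T$ and $p$, where $c$ is nonrandom and does not depend on $T,p_1,\dots,p_K$.

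## 2. Methodology

Fix $\tau\in(0,\infty)$. Let $H_\tau(u)=u^2/2$ for $0\le u\le\tau$, and $H_\tau(u)=\tau u-\tau^2/2$ for $u>\tau$. For $\theta=\{A_1,\dots,A_K,\mathcal F_1,\dots,\mathcal F_T\}$, the loss is

$$\mathcal L(\theta)=\operatorname{ave}H_\tau\Big(p^{-1/2}\big\|\mathcal X_t-\mathcal F_t\times_{k=1}^KA_k\big\|_F\Big).$$

The scaling is that of BHLT's problem (2.15) and of their proofs.

Let $\mathcal A_k\subset\mathbb R^{r_k}$ and $\mathcal F\subset\mathbb R^{r_1\times\dots\times r_K}$ be closed sets. The space $\Theta$ consists of all $\theta$ such that the rows of $A_k$ lie in $\mathcal A_k$, each $\mathcal F_t$ lies in $\mathcal F$, and, for every $k$,

$$A_k^\top A_k=p_kI_{r_k}, \tag{2.1}$$

$$\Sigma_k(\theta):=\operatorname{ave}F_{k,t}F_{k,t}^\top\ \text{ is diagonal with non-increasing entries.} \tag{2.2}$$

The Huber estimator is any minimiser of $\mathcal L$ over $\Theta$. BHLT also require the diagonal in (2.2) to be positive, which makes no asymptotic difference (Remark B.1).

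We call the sets *invariant* if they are preserved by the maps $A_k\mapsto A_kQ_k$ and $\mathcal F_t\mapsto\mathcal F_t\times_{k=1}^KQ_k^\top$, for all orthogonal $Q_k$. Whole spaces and centred balls are examples. These maps leave $\mathcal L$ unchanged and send $\Sigma_k$ to $Q_k^\top\Sigma_kQ_k$. For invariant sets, therefore, (2.2) only selects a basis, and the Huber estimator remains a minimiser when (2.2) is dropped.

Given estimated loadings, the *projected factors* are $\widetilde{\mathcal F}_t=p^{-1}\mathcal X_t\times_{k=1}^K\widehat A_k^\top$. This is the formula used in BHLT's algorithm. It gives the minimising factors when $\mathcal F$ is the whole space and the sets are invariant.

## 3. Assumptions and rates of convergence

### 3.1. Assumptions

**Assumption 1.** The true parameter $\theta_0\in\Theta$ is nonrandom, $\|\mathcal F_{0t}\|_F\le B$ for a constant $B$, and each $\Sigma_k(\theta_0)$ converges to a positive definite matrix $\Sigma_{0k}$.

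**Assumption 2.** The $\mathcal E_t$ are independent across $t$, and $\mathbb E[\operatorname{vec}(\mathcal E_t)\operatorname{vec}(\mathcal E_t)^\top]\preceq\sigma^2I_p$ for a constant $\sigma$.

**Assumption 3.** The entries of $\mathcal E_1,\dots,\mathcal E_T$ are independent and centred, with uniformly bounded absolute moments of order $2+\epsilon$, where $\epsilon\ge0$.

**Assumption 4.** Each $\Sigma_{0k}$ has distinct eigenvalues.

Assumptions 1 and 3 are those of BHLT, with their finiteness conditions read as uniform bounds, as in their proofs. We do not need their condition on the support of the errors. Assumption 2 follows from Assumption 3, but it also allows dependence within each tensor.

Assumption 4 is imposed by He et al. (2022) and omitted by BHLT. To see why it is needed, suppose that the sets are unrestricted and $\Sigma_1(\theta_0)=I_2$. Rotating the first mode by $\pi/4$ gives another admissible truth with the same data. No estimator can approach both up to signs.

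### 3.2. Rates of convergence

The first result places no condition on the parameter sets.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. Let $\widehat\theta$ be any estimator satisfying (2.1) and $\mathcal L(\widehat\theta)\le\mathcal L(\theta_0)$. Then there are orthogonal matrices $R_1,\dots,R_K$ such that*

$$\max_k\frac1{p_k}\|\widehat A_k-A_{0k}R_k\|_F^2+\operatorname{ave}\big\|\widetilde{\mathcal F}_t-\mathcal F_{0t}\times_{k=1}^KR_k^\top\big\|_F^2=O_P(1/L).$$

For the Huber estimator, put $\widehat S_k=\operatorname{sgn}(A_{0k}^\top\widehat A_k/p_k)$ and $\widehat{\mathcal S}_t=\widehat{\mathcal F}_t\times_{k=1}^K\widehat A_k$. The three errors considered by BHLT are

$$\delta_A=\max_k\frac1{p_k}\|\widehat A_k-A_{0k}\widehat S_k\|_F^2,\qquad
\delta_F=\operatorname{ave}\big\|\widehat{\mathcal F}_t-\mathcal F_{0t}\times_{k=1}^K\widehat S_k\big\|_F^2,\qquad
\delta_S=\frac1p\operatorname{ave}\|\widehat{\mathcal S}_t-\mathcal S_{0t}\|_F^2 .$$

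**Theorem 3.2.** *Let Assumptions 1, 2 and 4 hold, and let $\widehat\theta$ be the Huber estimator.*

*(i) If the sets are invariant, then $\delta_A+\delta_F+\delta_S=O_P(1/L)$.*

*(ii) If $\mathcal F$ is bounded, then $\delta_A=O_P(1/L)$. Suppose that Assumption 3 also holds. If $\epsilon\ge2$, then $\delta_F+\delta_S=O_P(1/L)$. If $0\le\epsilon<2$ and*

$$K(2-\epsilon)\le6+2\epsilon, \tag{3.1}$$

*then $\delta_F+\delta_S=O_P(1/L^{**})$.*

*Without Assumption 4, all these bounds hold with the signs replaced by the rotations of Theorem 3.1.*

Subject to the qualifications in Section 1.1, this contains BHLT's Theorems 3.2 and 3.3 and their corollaries. Condition (3.1) always holds for $K\le3$. For $K=1$, where $L^*=L^{**}=1$, part (i) gives the rate $1/\min\{p,T\}$.

Their Least Squares theorem follows as well, without sub-Gaussian tails.

**Corollary 3.1.** *Let Assumptions 1, 3 and 4 hold with $\epsilon>0$. For any closed sets, the Least Squares estimator ($\tau=\infty$) satisfies $\delta_A+\delta_F+\delta_S=O_P(1/L)$.*

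### 3.3. The role of the parameter space

If the sets are not invariant, (2.2) is a real constraint linking different dates. The estimator may then accept large errors at a few dates, where the Huber loss charges little for them, in exchange for small gains at many dates.

**Proposition 3.1.** *There are models satisfying Assumptions 1–4, with fixed parameter sets and i.i.d. errors, in which the following happens.*

*(a) For any $K$ and $0\le\epsilon<2$ violating (3.1), the sets are compact, the errors are Student $t$ with a finite moment of order $2+\epsilon$, and $L^{**}\min\{\delta_F,\delta_S\}\to\infty$ in probability.*

*(b) For any $K\ge2$, the set $\mathcal F$ is closed and unbounded, the errors are Gaussian, and $L^*\min\{\delta_F,\delta_S\}\to\infty$ in probability.*

These models also satisfy BHLT's assumptions. Hence, for $\epsilon<2$, condition (3.1) describes exactly when their rate holds for all compact sets. By Theorem 3.1, the projected factors do not suffer from either failure.

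## 4. Conclusion

The convergence rates of the Huber estimator follow from a weighted basic inequality and second moments of the noise. For the unrestricted estimator, having only two moments causes no loss in the rate $1/L$. Like BHLT's rate theorems, our results take the threshold as fixed and the factor numbers as known. We have not addressed the estimation of the factor numbers or the convergence of the iterative algorithm.

## Appendix A. Preliminary lemmas

We vectorise and rescale the model. Let

$$U_k=A_{0k}/\sqrt{p_k},\qquad U=U_K\otimes\dots\otimes U_1,\qquad P_k=U_kU_k^\top,\qquad P=UU^\top,$$

$$f_t=\operatorname{vec}(\mathcal F_{0t}),\qquad s_t=Uf_t,\qquad e_t=\operatorname{vec}(\mathcal E_t)/\sqrt p,\qquad x_t=s_t+e_t .$$

Hats denote the corresponding objects for an estimator satisfying (2.1). Put

$$d_t=\widehat s_t-s_t,\qquad \Delta_k=\widehat P_k-P_k,\qquad \Delta=\widehat P-P,\qquad \rho=\max_k\|\Delta_k\|_F .$$

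Then $\|s_t\|\le B$, $\ \delta_S=\operatorname{ave}\|d_t\|^2$ and $\mathcal L(\widehat\theta)=\operatorname{ave}H_\tau(\|e_t-d_t\|)$.

Let $\Pi$ be the orthogonal projection onto the sum, over $k$, of the ranges of $P_K\otimes\dots\otimes I_{p_k}\otimes\dots\otimes P_1$. It is nonrandom, and its rank is at most $r\sum_kp_k$. Finally, let $w(u)=\min\{1,\tau/u\}$, with $w(0)=1$, and put $w_t=w(\|e_t\|)$.

**Lemma A.1.** *For any $a,b\ge0$ there is $v\in(0,1]$ such that $H_\tau(b)-H_\tau(a)=\frac v2(b^2-a^2)$ and*

$$v\le2w(a),\qquad |v-w(a)|\le\frac{v|b-a|}{\tau},\qquad \frac1v\le1+\frac{H_\tau(a)+H_\tau(b)}{\tau^2}.$$

*Proof.* Since $H_\tau'(u)=uw(u)$, the mean value theorem for integrals gives the identity with $v=w(\xi)$ for some $\xi$ between $a$ and $b$. If $a=b$, then $v=w(a)$. Otherwise $H_\tau'\le\tau$ gives $v\le2\tau/(a+b)$. Together with $v\le1$, this proves the first bound. The other two hold because $1/w(u)=\max\{1,u/\tau\}$ is $(1/\tau)$-Lipschitz and is at most $1+H_\tau(u)/\tau^2$. ∎

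**Lemma A.2.** *Under Assumption 1,*

$$\|\Delta\|_F\lesssim\rho,\qquad \|(I-\Pi)\Delta\|_F\lesssim\rho^2,\qquad \rho\lesssim\operatorname{ave}\|d_t\| .$$

*Proof.* Expand $\Delta=\bigotimes_k(P_k+\Delta_k)-\bigotimes_kP_k$. The terms with exactly one factor $\Delta_k$ have Frobenius norm $\lesssim\rho$ and are annihilated by $I-\Pi$. The other terms have norm $\lesssim\rho^2$, since $\rho\le\sqrt{2r}$. This gives the first two bounds.

Let $N_k=(I-\widehat P_k)U_k$, so that $\|\Delta_k\|_F^2=2\|N_k\|_F^2$. We have

$$(I-\widehat P_k)\operatorname{mat}_k(d_t)=-N_kF_{0k,t}\Big(\bigotimes_{j\ne k}U_j\Big)^\top,$$

and hence $\|N_kF_{0k,t}\|_F\le\|d_t\|$. Multiplying by $F_{0k,t}^\top$ and averaging gives $\|N_k\Sigma_k(\theta_0)\|_F\le B\operatorname{ave}\|d_t\|$. The third bound follows, as $\Sigma_k(\theta_0)^{-1}$ is bounded for large $T$. ∎

**Lemma A.3.** *Define $\alpha,\beta,\eta\ge0$ by*

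$$\alpha^2=\operatorname{ave}\|Pe_t\|^2,\qquad \beta=\big\|\operatorname{ave}w_t\Pi e_ts_t^\top\big\|_F,\qquad \eta^2=\big\|\operatorname{ave}w_te_te_t^\top\big\| .$$

*Under Assumptions 1 and 2, $\alpha+\beta=O_P(L^{-1/2})$ and $\eta=o_P(1)$.*

*Proof.* For every fixed matrix $M$, Assumption 2 gives

$$\mathbb E\|Me_t\|^2\le\sigma^2\|M\|_F^2/p. \tag{A.1}$$

In particular $\mathbb E\|e_t\|^2\le\sigma^2$ and $\mathbb E\alpha^2\le\sigma^2r/p$.

For a unit vector $u$, we have $|\mathbb E\,w_t\langle e_t,u\rangle|\le\mathbb E|\langle e_t,u\rangle|\le\sigma/\sqrt p$. Thus $\|\mathbb E\,w_te_t\|\le\sigma/\sqrt p$. Splitting into squared mean and variance, and using independence across $t$, we get

$$\mathbb E\beta^2\le\frac{B^2\sigma^2}{p}+\frac{B^2\sigma^2\operatorname{rank}\Pi}{Tp}\lesssim\frac1L .$$

For $\eta$ we bound the spectral norm by the Frobenius norm, in the manner of Bai and Ng (2002):

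$$\mathbb E\eta^4\le\frac1{T^2}\sum_{t,t'}\mathbb E\,w_tw_{t'}\langle e_t,e_{t'}\rangle^2\le\frac{\tau^2\sigma^2}{T}+\frac{\sigma^4}{p}.$$

The terms with $t=t'$ are bounded using $w_t\|e_t\|\le\tau$. For the others, apply (A.1) conditionally on $e_{t'}$. ∎

## Appendix B. Proofs

### Proof of Theorem 3.1

Let $v_t$ be the weight in Lemma A.1 for $a=\|e_t\|$ and $b=\|e_t-d_t\|$. Put $D^2=\operatorname{ave}v_t\|d_t\|^2$. The condition $\mathcal L(\widehat\theta)\le\mathcal L(\theta_0)$ says exactly that

$$D^2\le2\operatorname{ave}v_t\langle e_t,d_t\rangle. \tag{B.1}$$

By the last bound of Lemma A.1, the same condition gives $\operatorname{ave}v_t^{-1}\le\gamma^2$, where $\gamma^2=1+\tau^{-2}\operatorname{ave}\|e_t\|^2=O_P(1)$. Lemma A.2 and the Cauchy–Schwarz inequality then yield

$$\rho\lesssim\operatorname{ave}\|d_t\|\le\gamma D. \tag{B.2}$$

We now bound the right side of (B.1). Since $d_t=\widehat Pd_t+\Delta s_t$ and $|v_t-w_t|\le v_t\|d_t\|/\tau$,

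$$\begin{aligned}
v_t\langle e_t,d_t\rangle&=v_t\langle\widehat Pe_t,d_t\rangle+(v_t-w_t)\langle\Delta e_t,s_t\rangle+w_t\langle e_t,\Delta s_t\rangle\\
&\le v_t\|d_t\|\,\|Pe_t\|+\Big(1+\frac B\tau\Big)v_t\|d_t\|\,\|\Delta e_t\|+w_t\langle\Pi e_t,\Delta s_t\rangle+Bw_t\|\Delta(I-\Pi)e_t\| .
\end{aligned}$$

For every matrix $M$, random or not, $\operatorname{ave}w_t\|Me_t\|^2\le\eta^2\|M\|_F^2$. Average the four terms and apply Cauchy–Schwarz to each, using $v_t\le\min\{1,2w_t\}$, $w_t\le1$ and Lemma A.2. Term by term, this gives

$$D^2\lesssim\alpha D+\eta\rho D+\beta\rho+\eta\rho^2 .$$

By (B.2) and $\gamma\ge1$, there is a constant $c_0$ such that

$$D^2\le c_0\gamma(\alpha+\beta)D+c_0\gamma^2\eta D^2. \tag{B.3}$$

By Lemma A.3, $c_0\gamma^2\eta\le1/2$ with probability tending to one. On that event $D\le2c_0\gamma(\alpha+\beta)$. Therefore

$$D+\operatorname{ave}\|d_t\|+\rho=O_P(L^{-1/2}). \tag{B.4}$$

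It remains to choose the rotations. Take a singular value decomposition $U_k^\top\widehat U_k=Y\operatorname{diag}(\mu_j)Z^\top$, where $0\le\mu_j\le1$, and set $R_k=YZ^\top$. Then

$$\|\widehat U_k-U_kR_k\|_F^2=2\sum_j(1-\mu_j)\le2\sum_j(1-\mu_j^2)=\|\Delta_k\|_F^2\le\rho^2,$$

which is the claim for the loadings. With $R=\bigotimes_kR_k$, telescoping gives $\|\widehat U-UR\|\le K\rho$, so

$$\|\widehat UR^\top f_t-s_t\|\le KB\rho. \tag{B.5}$$

The projected factor $\widetilde f_t=\widehat U^\top x_t$ satisfies $\widehat U\widetilde f_t-s_t=Pe_t+\Delta x_t$. As $\widehat U$ is an isometry,

$$\operatorname{ave}\|\widetilde f_t-R^\top f_t\|^2\lesssim\alpha^2+\rho^2\big(1+\operatorname{ave}\|x_t\|^2\big)=O_P(1/L).\qquad∎$$

**Remark B.1.** Suppose that $\Sigma_k(\widehat\theta)$ is singular. The columns of all the $\operatorname{mat}_k(\widehat s_t)$ then span fewer than $r_k$ dimensions. Using the projection onto this span in place of $\widehat P_k$ in the proof of Lemma A.2 gives $1\le\|N_k\|_F\lesssim\operatorname{ave}\|d_t\|$. But $\alpha,\beta,\gamma,\eta$ do not involve the estimator, so (B.4) is uniform over all parameters with loss at most $\mathcal L(\theta_0)$. With probability tending to one, none of them is singular. Requiring positivity in (2.2) thus leaves the minimisers unchanged.

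### Proof of Theorem 3.2

*Common components in (i).* The estimator remains a minimiser when (2.2) is dropped, and $H_\tau$ is strictly increasing. So each $\widehat f_t$ minimises

$$\|x_t-\widehat Uf\|^2=\|(I-\widehat P)x_t\|^2+\|\widetilde f_t-f\|^2$$

over $f\in\mathcal F$. Since $R^\top f_t\in\mathcal F$, we get $\|\widehat f_t-R^\top f_t\|\le2\|\widetilde f_t-R^\top f_t\|$. Theorem 3.1 and (B.5) give $\delta_S=O_P(1/L)$.

*Common components in (ii).* Here $\|d_t\|\lesssim1$, so $1/v_t\lesssim1+\|e_t\|$ by Lemma A.1. For every $m\ge1$, it follows that

$$\delta_S\lesssim mD^2+\operatorname{ave}\mathbf 1\{\|e_t\|>m\}. \tag{B.6}$$

We may assume $\epsilon\le2$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iY_i|^q\le2\sum_i\mathbb E|Y_i|^q$ for independent centred $Y_i$ and $1\le q\le2$. Apply it to $\|e_t\|^2-\mathbb E\|e_t\|^2$ with $q=1+\epsilon/2$. Markov's inequality gives

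$$\mathbb P(\|e_t\|>m)\lesssim p^{-\epsilon/2}m^{-2-\epsilon}\qquad\text{for }m^2\ge2\sigma^2 .$$

If $\epsilon=2$, a large constant $m$ in (B.6) gives $\delta_S=O_P(1/L)$.

If $\epsilon<2$, put $\bar p=\max_kp_k$ and $m=\min\{T,\bar p\}=L/L^{**}$. Then $mD^2=O_P(1/L^{**})$. When $m=T$, the last term of (B.6) vanishes outside an event of probability at most $\sigma^2/T$. When $m=\bar p$, its mean is $\lesssim p^{-\epsilon/2}\bar p^{-2-\epsilon}\le\bar p/p=1/L^{**}$, by $p\le\bar p^K$ and (3.1). Hence $\delta_S=O_P(1/L^{**})$.

*Rotations.* By (B.5), $\|\widehat f_t-R^\top f_t\|\le\|d_t\|+KB\rho$. With Theorem 3.1, this proves all the claims up to rotations.

*Signs.* We use the Davis–Kahan argument, in the form of Yu et al. (2015). Let

$$G_k=\operatorname{ave}\operatorname{mat}_k(s_t)\operatorname{mat}_k(s_t)^\top=U_k\Sigma_k(\theta_0)U_k^\top,$$

and define $\widehat G_k$ likewise. By (B.4),

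$$g:=\|\widehat G_k-G_k\|\le\operatorname{ave}\big(2B\|d_t\|+\|d_t\|^2\big)=O_P(L^{-1/2}).$$

Here we used the bound on $\delta_S$ in case (i), and $\|d_t\|\lesssim1$ in case (ii).

By (2.2), the $j$th columns $u_j$ of $U_k$ and $\widehat u_j$ of $\widehat U_k$ are eigenvectors for the $j$th largest eigenvalues $\lambda_j$ of $G_k$ and $\widehat\lambda_j$ of $\widehat G_k$. Weyl's inequality gives $|\widehat\lambda_j-\lambda_j|\le g$, so $\|(G_k-\lambda_jI)\widehat u_j\|\le2g$. By Assumptions 1 and 4, $\lambda_j$ stays away from the other eigenvalues of $G_k$. Hence

$$\big\|\widehat u_j-\operatorname{sgn}(\langle u_j,\widehat u_j\rangle)u_j\big\|^2\le2\big(1-\langle u_j,\widehat u_j\rangle^2\big)\lesssim g^2 .$$

Thus $\delta_A=O_P(1/L)$. Telescoping as in (B.5), with $\widehat S_k$ in place of $R_k$, gives $\delta_F\lesssim\delta_S+\delta_A$. ∎

### Proof of Corollary 3.1

For $\tau=\infty$ we have $v_t=w_t=\gamma=1$, and only the proof of $\eta=o_P(1)$ must change. Let $\eta_m$ be the value of $\eta$ for a finite threshold $m$. Then

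$$\eta^2\le\eta_m^2+\operatorname{ave}\|e_t\|^2\mathbf 1\{\|e_t\|>m\}.$$

The first term is $o_P(1)$ for fixed $m$, by Lemma A.3. The second has mean $\lesssim m^{-\epsilon}$, because $\mathbb E\|e_t\|^{2+\epsilon}\lesssim1$ by Jensen's inequality. As $m$ is arbitrary, $\eta=o_P(1)$. Now (B.4) gives $\delta_S=D^2=O_P(1/L)$, and the sign argument above completes the proof. ∎

### Proof of Proposition 3.1

None of the preceding proofs depends on this construction. Statements about random events below hold with probability tending to one.

*The models.* In case (a), the failure of (3.1) lets us choose $\nu\in(2+\epsilon,4)$ and

$$\frac1K<b<a<\frac{4-\nu}{2+2\nu}.$$

Note that $a<1/3$. The errors are $t_\nu$, scaled to unit variance. In case (b), take $b=1/4$ and standard normal errors. In both cases let $\kappa=2-2b\in(1,2)$ and $\tau=3$.

Let $p_k=n$ for all $k$, with $n$ a multiple of 3, and let $T=2p^3$. Then $L=L^*=p$ and $L^{**}=p^{1-1/K}$. Take $r_1=2$ and $\mathcal A_1=\{(\sqrt3,0),(0,\sqrt{3/2})\}$, with one third of the rows of $A_{01}$ of the first kind. For $k\ge2$, take $r_k=1$ and $\mathcal A_k=\{1\}$. Let $f_t=(2,0)$ for odd $t$ and $f_t=(0,1)$ for even $t$. Finally, let

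$$\mathcal F=\{(0,1)\}\cup\{(2+u,u^\kappa):0\le u\le1\}\cup\{(y,-y):y\in\mathcal Y\},$$

where $\mathcal Y=\{1\}$ in (a) and $\mathcal Y=[1,\infty)$ in (b). All the assumptions hold.

By Theorem 3.1, $\|\widehat A_1-A_{01}R_1\|_F^2=O_P(n/p)=o_P(1)$. Rotations preserve the lengths of rows, and the two points of $\mathcal A_1$ have different lengths. Hence $\widehat A_1=A_{01}$, so $\|d_t\|=\|\widehat f_t-f_t\|$ and $\delta_F=\delta_S$.

Put $\zeta_t=w_t\|U^\top e_t\|$. Given the absolute values of the errors, each coordinate of $w_tU^\top e_t$ is a Rademacher sum with variance at most $3\tau^2/p$. By Khintchine's inequality, for each fixed $q\ge1$,

$$\mathbb E\big(\zeta_t^q\mid\text{absolute values}\big)\lesssim p^{-q/2}. \tag{B.7}$$

*A reduction in loss forces an error.* If $\|d_t\|<1$, then either $d_t=0$, or $t$ is odd and $\widehat f_t=(2+u,u^\kappa)$ for some $u$. In both cases $\|d_t\|^\kappa\le\widehat f_{t1}\widehat f_{t2}$. If $\|d_t\|\ge1$, then $\|d_t\|^\kappa+|\widehat f_{t1}\widehat f_{t2}|\lesssim\|d_t\|^2$. Since (2.2) requires $\sum_t\widehat f_{t1}\widehat f_{t2}=0$, we obtain $\operatorname{ave}\|d_t\|^\kappa\lesssim\delta_F$.

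The map $z\mapsto H_\tau(\|z\|)$ is convex, with gradient $w(\|z\|)z$. Hölder's inequality and (B.7) therefore give

$$\mathcal L(\theta_0)-\mathcal L(\widehat\theta)\le\operatorname{ave}\zeta_t\|d_t\|\le O_P(p^{-1/2})\,\delta_F^{1/\kappa}.$$

It now suffices to find $\theta\in\Theta$ with $\mathcal L(\theta_0)-\mathcal L(\theta)\ge c/p$ for a constant $c>0$. Indeed, this implies $1/\delta_F=O_P(p^{1-b})$, which proves both parts.

*A parameter with smaller loss.* We keep the true loadings. Call an odd date *good* if $\|e_t\|\le2$ and both coordinates of $U^\top e_t$ are at least $2p^{-1/2}$. By the law of large numbers and the central limit theorem, the probability of this event is bounded away from zero. So there are at least $J=\lceil c_1T\rceil$ good dates, for some $c_1>0$.

Choose $u\in[\frac12p^{-1/2},p^{-1/2}]$ so that $N=J(2+u)u^\kappa$ is an integer. This is possible because $N$ ranges over an interval of length of order $Tp^{b-1}\to\infty$. At $J$ good dates, replace $f_t$ by $(2+u,u^\kappa)$. The residuals stay in the quadratic region of $H_\tau$, and each replacement lowers $T\mathcal L$ by at least $2u^2-u^2\ge1/(4p)$. It remains to restore $\sum_tf_{t1}f_{t2}=0$ while raising $T\mathcal L$ by only $o(T/p)$.

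In case (b), replace the factor at one even date by $(\sqrt N,-\sqrt N)$. As $H_\tau$ is Lipschitz, the cost is $O(\sqrt T)=o(T/p)$.

In case (a), replace the factor by $(1,-1)$ at $N$ even dates with $\|e_t\|\ge p^a$ and $\zeta_t\le p^{-a}$. By Lemma A.1, each replacement costs $\lesssim w_t+\zeta_t\lesssim p^{-a}$. The total cost is $O(Tp^{b-1-a})=o(T/p)$.

There are enough such dates. The first condition holds whenever some entry of $\mathcal E_t$ exceeds $p^{a+1/2}$ in absolute value. This has probability of order $p^{1-\nu(a+1/2)}$, which is of larger order than $p^{b-1}$ by the choice of $a$ and $b$. Given the absolute values, the second condition fails with probability $O(p^{2a-1})=o(1)$, by (B.7). The number of suitable dates is thus binomial, with mean of larger order than $N$.

None of these replacements decreases $f_{t1}^2-f_{t2}^2$, so the ordering in (2.2) is preserved. The resulting parameter lies in $\Theta$, as required. ∎
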